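# Equilibrium Programming Beyond Bregman Distances: Converse Theorems for Proximal-Like Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Flåm proved that two proximal-like algorithms, regularized by a Bregman distance, solve equilibrium problems of saddle type. We ask which other regularizers would serve. We consider exact steps and regularizers defined on the whole space, strictly convex in the first argument and with a continuous gradient in it. In dimension at least three, the implicit algorithm converges on all saddle-type problems if and only if the regularizer has the same balls as a Bregman distance. Every other regularizer admits a cycle of period two or three. In the plane this characterization is false. For $C^4$ regularizers with Hessian between two positive multiples of the identity, it holds in every dimension from two upwards, and also for the explicit algorithm with small steps. Failure then occurs already in matching pennies, using at most two arbitrarily small step sizes.

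**Key words:** Equilibrium programming, proximal algorithms, extragradient method, Bregman distances, cycling.

## 1. INTRODUCTION

An *equilibrium* of a bivariate function $F:X\times X\to\mathbb R$ is a point $a$ such that

$$a\in\operatorname{argmin}\{F(a,x):x\in X\}.\tag{1.1}$$

Throughout, $X$ is a nonempty compact convex subset of $E=\mathbb R^n$, $n\ge2$. The function $F$ is jointly lower semicontinuous, continuous in its first argument and convex in its second. Equilibria then exist (Flåm 1995, Prop. 1). The problem has *saddle type* if

$$F(x,a)\le F(x,x)\quad\text{for all }x\in X\text{ and all equilibria }a.\tag{1.2}$$

This class includes convex-concave games and monotone variational inequalities with continuous data.

Flåm (1995) solves such problems by two algorithms; see also Flåm & Antipin (1997). Both penalize a move from $y$ to $x$ by a Bregman distance

$$D_\psi(x,y)=\psi(x)-\psi(y)-\langle\psi'(y),x-y\rangle .$$

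The penalty is introduced to stabilize the iteration, and one might expect any reasonable convex penalty to do so. We determine how far the convergence theorems extend in that direction.

**Definition** *A **regularizer** is a function $D:E\times E\to[0,\infty)$ such that $D(y,y)=0$, each $D(\cdot,y)$ is strictly convex and differentiable, and $p(x,y):=\nabla_xD(x,y)$ is jointly continuous. It has **Bregman shape** if, for some strictly convex $C^1$ function $\psi$ on $E$,*

$$p(x,y)=\lambda(x,y)\,[\psi'(x)-\psi'(y)]\quad\text{with }\lambda(x,y)>0,\quad\text{for all }x\ne y.\tag{1.3}$$

The level sets of $D_\psi(\cdot,y)$ are connected. Hence (1.3) says that $D(\cdot,y)$ is a strictly increasing function of $D_\psi(\cdot,y)$, so that the two have the same balls. Within a proximal step, such a change merely alters the step size.

We prove three results.

- For $n\ge3$, the implicit algorithm converges on all saddle-type problems exactly when $D$ has Bregman shape (Theorem 1). No second derivatives are assumed.
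- For $n=2$ there are further solutions: the square of any differentiable, strictly convex norm will do (Theorem 2).
- For $n\ge2$, let $D$ be $C^4$ with uniformly bounded and uniformly positive Hessian in $x$. Without Bregman shape, both algorithms fail on a $2\times2$ zero-sum game for suitable, arbitrarily small steps. With it, both converge, the explicit one under a Lipschitz condition and a step bound (Theorem 3).

Section 2 gives examples. Section 3 states the algorithms and discusses earlier work. Sections 4 and 5 contain the proofs.

## 2. EXAMPLES

**Rescaled Bregman distances** The conformal divergences $c(y)D_\psi(x,y)$ of Nock, Nielsen & Amari (2016), with $c>0$ continuous, have Bregman shape. So do the Euclidean powers $\|x-y\|^r$, $r>1$.

**Separable regularizers** When two groups of players regularize independently, $D(x,y)=D_1(x_1,y_1)+D_2(x_2,y_2)$. Such a regularizer has Bregman shape only if it *is* a Bregman distance.

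Indeed, taking $x_j=y_j$ in (1.3) shows that the $j$th block of $\psi'$ depends on $x_j$ alone. Where $x_1\ne y_1$ and $x_2\ne y_2$, the factor $\lambda$ is therefore a function of $(x_1,y_1)$ alone, and also of $(x_2,y_2)$ alone. So it is constant, and $D=D_{\lambda\psi}$ by continuity.

For $D=\sum_i\varphi(x_i-y_i)$ this makes $\varphi'$ additive, so $\varphi$ must be quadratic. In particular, for $1<r<\infty$ and $r\neq2$, neither $\|x-y\|_r^r$ nor $\|x-y\|_r^2$ has Bregman shape.

**A cycle of period three** In $\mathbb R^3$ take $D=\frac14\|x-y\|_4^4$ and

$$x_0=x_3=(-1,0,1),\quad x_1=(1,-1,0),\quad x_2=(0,1,-1),\quad a=(2,2,2).$$

Then $\langle p(x_i,x_{i-1}),a-x_i\rangle=3$ for $i=1,2,3$. Each move thus looks like progress towards $a$, yet the three moves return to the start. The construction in Lemma 2 turns them into a trajectory of the implicit algorithm.

**Matching pennies** Take $a\in E$, orthonormal vectors $e_1,e_2$, a number $\rho>0$, and one of the two quarter turns $J$ of $\operatorname{span}\{e_1,e_2\}$. Put

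$$X=\{a+se_1+te_2:|s|,|t|\le\rho\},\qquad F(x,y)=\langle J(x-a),y-x\rangle.\tag{2.1}$$

This is the saddle problem for $L(s,t)=\pm st$. It satisfies (1.2), and $a$ is its only equilibrium. We call it a *pennies game*.

## 3. ALGORITHMS

Given $x^0\in X$ and step sizes with $0<\inf\alpha_k\le\sup\alpha_k<\infty$, consider

$$x^{k+1}=\operatorname{argmin}\{\alpha_kF(x^{k+},x)+D(x,x^k):x\in X\}.\tag{3.1}$$

The *implicit algorithm* takes $x^{k+}=x^{k+1}$. Each step is then itself an equilibrium problem, solvable but perhaps not uniquely. As in Flåm's Theorem 1, convergence means convergence of every sequence obeying the recursion.

The *explicit algorithm* first predicts

$$x^{k+}=\operatorname{argmin}\{\alpha_kF(x^k,x)+D(x,x^k):x\in X\}.\tag{3.2}$$

It is used with $\alpha_k\Lambda$ small, where on $X$

$$|F(x,y)-F(x',y)-F(x,y')+F(x',y')|\le\Lambda\|x-x'\|\,\|y-y'\|.\tag{3.3}$$

Pennies games have $\Lambda=1$. For variational inequalities and Bregman distances, the explicit algorithm is now called mirror-prox (Nemirovski 2004). Flåm also permits errors in (3.1) and (3.2). Our counterexamples need none, and our positive statements concern exact steps.

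Several authors give sufficient conditions for convergence with other regularizers. Auslender, Teboulle & Ben-Tiba (1999) and Auslender & Teboulle (2006) use barrier-type distances on proper subsets of $E$, which fall outside our definition. Laude & Patrinos (2024) prove subsequential convergence for monotone inclusions with $D=\varphi(x-y)$, and full convergence when $\varphi$ is radial. In continuous time, Mertikopoulos & Sandholm (2018) obtain convergence in strictly monotone games for Hessian metrics.

There are also characterizations. Csiszár (1991) derives separable Bregman distances from axioms on projection rules, including locality and transitivity; this is the closest antecedent of Theorem 1. Banerjee, Guo & Wang (2005) and Burachik & Martínez-Legaz (2018) give other characterizations of Bregman distances. Alvarez, Bolte & Brahic (2004) characterize Hessian metrics $g$ by the requirement that every field $x\mapsto g(x)(x-a)$ be a gradient. These results start from a structural property. Here the hypothesis is only that an algorithm converges, with no rate or Lyapunov function prescribed, and the conclusion concerns balls of every radius.

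## 4. CONVERGENCE

We first record some elementary facts. The map $p(\cdot,y)$ is strictly monotone and vanishes at $y$. The ball $\{D(\cdot,y)\le1\}$ is compact, and maximizing a linear form over it shows that

$$\text{every nonzero vector is a positive multiple of }p(x,y)\text{ for some }x.\tag{4.1}$$

If $z$ minimizes $\alpha F(u,\cdot)+D(\cdot,x)$ over $X$, then

$$\alpha[F(u,w)-F(u,z)]+\langle p(z,x),w-z\rangle\ge0\quad\text{for all }w\in X.\tag{4.2}$$

Finally, we use the three-point identity of Chen & Teboulle (1993):

$$D_\psi(a,y)-D_\psi(a,z)=D_\psi(z,y)+\langle\psi'(z)-\psi'(y),a-z\rangle.\tag{4.3}$$

**Lemma 1** *Assume (1.2). Suppose that for each equilibrium $a$ there is a continuous $V_a:X\to[0,\infty)$, vanishing exactly at $a$, such that on $X$*

$$y\ne z,\quad\langle p(z,y),a-z\rangle\ge0\quad\Longrightarrow\quad V_a(z)<V_a(y).\tag{4.4}$$

*Then the implicit algorithm converges to an equilibrium.*

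**Proof.** By (4.2) and (1.2), $\langle p(x^{k+1},x^k),a-x^{k+1}\rangle\ge0$. So $V_a(x^k)$ is nonincreasing. Any cluster point $(y,z)$ of $(x^k,x^{k+1})$ satisfies $V_a(y)=V_a(z)$ and $\langle p(z,y),a-z\rangle\ge0$, whence $y=z$. Passing to the limit in (4.2) gives $F(z,w)\ge F(z,z)$ for all $w\in X$. Thus $z$ is an equilibrium, $V_z(x^k)\downarrow0$, and $x^k\to z$. ∎

A *short cycle* is a list of distinct points $x_1,\dots,x_r$, with $r\in\{2,3\}$ and $x_0:=x_r$, such that some $v\in E$ satisfies

$$\langle p(x_i,x_{i-1}),v\rangle>0\quad\text{for }i=1,\dots,r.$$

**Lemma 2** *Every short cycle is a periodic trajectory of the implicit algorithm, with $\alpha_k\equiv1$, for a problem of the following kind:*

$$\begin{gathered}X\text{ is a ball},\quad F(x,y)=\langle G(x),y-x\rangle,\quad G\in C^\infty,\\ G(a)=0\ \text{ and }\ \langle G(x),x-a\rangle\ge c\|x-a\|^2\text{ on }X,\ \text{ for some }a\in X,\ c>0.\end{gathered}\tag{4.5}$$

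*Every such problem has saddle type, and $a$ is its only equilibrium.*

**Proof.** Write $p_i=p(x_i,x_{i-1})$. Take $a=Rv$ with $R$ so large that $\langle p_i,a-x_i\rangle>0$ for all $i$. Choose disjoint closed balls $B_i$ around the $x_i$ on which $\langle p_i,a-x\rangle>0$. Let $\chi_i:E\to[0,1]$ be smooth and supported in $B_i$, with $\chi_i(x_i)=1$. Set

$$G(x)=-\sum_i\chi_i(x)p_i+\Big(1-\sum_i\chi_i(x)\Big)(x-a).$$

Then (4.5) holds for any ball $X$ containing $a$ and the $x_i$. Since $G(x_i)+p(x_i,x_{i-1})=0$, the move from $x_{i-1}$ to $x_i$ satisfies (3.1).

In any problem (4.5), $a$ is an equilibrium and $F(x,a)<0=F(x,x)$ for $x\ne a$. This gives the last assertion. ∎

The next lemma is the central one. Its second step is a Desargues-type argument, as in the construction of dilatations (Artin 1957) and the representation theorem of Gilboa & Schmeidler (2003).

**Lemma 3** *Let $n\ge3$ and suppose there is no short cycle. Then there is a continuous $T:E\to E$ such that $p(x,y)$ is a positive multiple of $T(x)-T(y)$ whenever $x\ne y$.*

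**Proof.** *Step 1: a triangle rule.* For $x\neq y$, no linear form is positive on both of the nonzero vectors $p(x,y)$ and $p(y,x)$. So they point in opposite directions, and $\ell(x,y):=\mathbb R\,p(x,y)$ is symmetric in $x,y$. We claim that

$$\ell(y,z)\subset\ell(x,y)+\ell(x,z)\quad\text{for all }x,y,z.\tag{4.6}$$

Otherwise the three points are distinct, and some $v$ orthogonal to the right side has $\langle p(z,y),v\rangle>0$. Put $y'=y+tv$ and $z'=z-tv$ with $t>0$ small. Strict monotonicity gives $\langle p(y',x),v\rangle>0$ and $\langle p(z',x),v\rangle<0$. The latter implies $\langle p(x,z'),v\rangle>0$. By continuity, $\langle p(z',y'),v\rangle>0$. So $x,y',z'$ is a short cycle, a contradiction.

*Step 2: compatible projections.* For $x\ne0$ write $\ell_x=\ell(x,0)$. By (4.1), every line through the origin has this form. Call nonzero points $x,y$ *transverse* if $\ell_x\ne\ell_y$. In that case (4.6) shows that $\ell(x,y)$ lies in the plane $\ell_x+\ell_y$ and differs from both $\ell_x$ and $\ell_y$. Projection along $\ell(x,y)$ therefore defines a linear isomorphism $\pi_{yx}:\ell_x\to\ell_y$, with inverse $\pi_{xy}$.

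For pairwise transverse $x,y,z$ we claim that

$$\pi_{zy}\pi_{yx}=\pi_{zx}.\tag{4.7}$$

First let $\ell_x,\ell_y,\ell_z$ be independent. For $s\in\ell_x$, the vector $\pi_{zy}\pi_{yx}s-s$ belongs to both $\ell(x,y)+\ell(y,z)$ and $\ell_x+\ell_z$. By (4.6), both subspaces contain $\ell(x,z)$. The first is not contained in the second, since $\ell(x,y)\subset\ell_x+\ell_z$ would force $\ell_y\subset\ell_x+\ell_z$. So their intersection is $\ell(x,z)$, and (4.7) follows.

If the three lines are coplanar, use $n\ge3$ to choose $w$ with $\ell_w$ outside their plane. The independent case gives

$$\pi_{zy}\pi_{yx}=\pi_{zw}\pi_{wy}\pi_{yw}\pi_{wx}=\pi_{zw}\pi_{wx}=\pi_{zx}.$$

*Step 3: construction of $T$.* Fix $b\ne0$ and $0\ne s\in\ell_b$. Put $T(0)=0$ and, for $x\ne0$,

$$T(x)=\pi_{xw}\pi_{wb}s\in\ell_x\setminus\{0\},$$

where $w$ is transverse to both $x$ and $b$. By (4.7), two mutually transverse choices of $w$ give the same value. Any two choices can be compared with a third, so $T$ is well defined. Moreover,

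$$T(x)-T(y)\in\ell(x,y)\quad\text{for all }x,y.\tag{4.8}$$

For transverse $x,y$, a common choice of $w$ gives $T(y)=\pi_{yx}T(x)$, which proves (4.8). For distinct nonzero points with $\ell_x=\ell_y$, rule (4.6) gives $\ell(x,y)=\ell_x$. The remaining cases are immediate.

*Step 4: continuity and sign.* Given $\bar x$, choose by (4.1) points $b_1,b_2$ for which $\ell(\bar x,b_1)$ and $\ell(\bar x,b_2)$ are distinct lines. For $x$ near $\bar x$, $T(x)$ is the intersection point of the nonparallel lines $T(b_j)+\ell(x,b_j)$. These vary continuously with $x$, so $T$ is continuous.

Suppose $T(x)=T(y)$ with $x\ne y$. Whenever $T(z)\ne T(x)$, we have $\ell(z,x)=\ell(z,y)$ by (4.8), and this line equals $\ell(x,y)$ by (4.6). So $T(E)$ lies in the line $T(x)+\ell(x,y)$. This is impossible, because $T(E)$ contains $0$ and a nonzero point of every line through $0$.

Consequently $T(x)-T(y)=\mu(x,y)p(x,y)$, with $\mu$ continuous and nonzero on the connected set $\{x\ne y\}$. Replacing $T$ by $-T$ if necessary makes $\mu$ positive. ∎

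**Lemma 4** *The map $T$ of Lemma 3 is the gradient of a strictly convex function.*

**Proof.** Since $\langle p(x,y),x-y\rangle>0$ for $x\ne y$, the continuous map $T$ is strictly monotone. By the theorem of Minty (1962), $Z=(I+T)^{-1}$ is defined on all of $E$ and firmly nonexpansive. We show that $B=Z'(w)$ is symmetric wherever it exists.

Put $A=B^\top(I-B)$. Firm nonexpansiveness gives $\langle Au,u\rangle\ge0$. If $B$ is not symmetric, neither is $A$. The compression of $A$ to some plane then equals $S+kJ$, with $S$ symmetric positive semidefinite, $J$ a quarter turn and $k>0$.

Let $S_\epsilon=S+\epsilon I$ with $\epsilon>0$. A nonzero solution of $\dot u=JS_\epsilon u$ runs around an ellipse, on which

$$\langle Au,\dot u\rangle=k\langle u,S_\epsilon u\rangle-\epsilon\langle u,JS_\epsilon u\rangle\ge\big(k-\sqrt{\epsilon\|S_\epsilon\|}\,\big)\langle u,S_\epsilon u\rangle .$$

This is positive for small $\epsilon$. A sufficiently fine inscribed closed polygon $(u_i)$ then has $\langle Au_i,u_{i+1}-u_i\rangle>0$ for every $i$.

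Put $y=Z(w)$ and $x_i=Z(w+tu_i)$. Since $T\circ Z=I-Z$,

$$\langle T(x_i)-T(y),x_{i+1}-x_i\rangle=t^2\langle Au_i,u_{i+1}-u_i\rangle+o(t^2)>0$$

for small $t>0$. Thus $\langle p(x_i,y),x_{i+1}-x_i\rangle>0$. Convexity gives $D(x_{i+1},y)>D(x_i,y)$ all the way around a closed polygon, which is absurd.

By Rademacher's theorem, the Lipschitz map $Z$ has a symmetric derivative almost everywhere. Its mollifications are therefore gradients, and so is their locally uniform limit. Write $Z=\zeta'$, where $\zeta$ is convex because $Z$ is monotone. The conjugate $\zeta^*$ has subdifferential $Z^{-1}=I+T$. Hence $T=\psi'$ for $\psi=\zeta^*-\frac12\|\cdot\|^2$. Strict monotonicity of $T$ makes $\psi$ strictly convex. ∎

**Theorem 1** (Convergence characterizes Bregman shape). *For a regularizer $D$ on $\mathbb R^n$, $n\ge3$, the following are equivalent:*

(a) *$D$ has Bregman shape.*

(b) *The implicit algorithm converges to an equilibrium on every saddle-type problem.*

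(c) *With $\alpha_k\equiv1$, it has no trajectory of least period two or three on any problem (4.5).*

*The implication* (a) ⇒ (b) *also holds for $n=2$.*

**Proof.** Under (a), identity (4.3) gives (4.4) for $V_a=D_\psi(a,\cdot)$, so Lemma 1 yields (b). Clearly (b) implies (c). Under (c), Lemma 2 excludes short cycles, and Lemmas 3 and 4 give (a). ∎

By Section 2, a separable regularizer in dimension at least three satisfies (b) only if it is exactly a Bregman distance.

The restriction on dimension cannot be removed. The reason is the classical fact that a norm and its antinorm have mutually reversed orthogonality relations (Martini & Swanepoel 2006).

**Theorem 2** (The plane is exceptional). *Let $N$ be a strictly convex norm on $\mathbb R^2$, differentiable away from $0$. With $D(x,y)=N(x-y)^2$, the implicit algorithm converges on every saddle-type problem. In particular,* (b) *does not imply* (a) *when $n=2$.*

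**Proof.** Let $N^*$ be the dual norm and $J$ a quarter turn. The norm $W(w)=N^*(Jw)$ is again strictly convex and differentiable away from $0$. We verify (4.4) for $V_a(x)=W(x-a)^2$.

Put $u=y-z\ne0$ and $w=z-a$. The hypothesis of (4.4) reads $\langle N'(u),w\rangle\ge0$. The case $w=0$ is clear. Otherwise let $e=(N^*)'(Jw)$, the point of the unit circle of $N$ with outer normal $Jw$. Consider

$$u\mapsto\langle N'(u),w\rangle\qquad\text{and}\qquad u\mapsto\langle W'(w),u\rangle=\langle e,Ju\rangle .$$

Away from the origin, both functions are odd and continuous, vanish exactly on $\mathbb Re$, and are positive at $u=w$. So they have the same sign everywhere. Hence $\langle W'(w),u\rangle\ge0$, and strict convexity of $W^2$ gives $W(w+u)^2>W(w)^2$. Lemma 1 applies.

For the last assertion take $N=\|\cdot\|_4$ and use Section 2. ∎

## 5. GAMES

The problems of Lemma 2 need not be monotone, and their implicit steps need not be unique. For smoother regularizers we now remove both features and cover the explicit algorithm as well.

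Call a regularizer *elliptic* if it is $C^4$ and, for constants $0<m\le M$,

$$mI\preceq\nabla^2_{xx}D(x,y)\preceq MI\quad\text{on }E\times E.$$

In Lemmas 5–7, $D$ is elliptic. Put $g(x)=\nabla^2_{xx}D(x,x)$ and $\gamma_i=\sum_jg_{ij}\,dx_j$. We shall meet $C^1$ one-forms $\theta$ satisfying

$$d\gamma_i=\theta\wedge\gamma_i\quad\text{for all }i.\tag{5.1}$$

If such a form is closed, say $\theta=df$, then each $e^{-f}\gamma_i$ is closed. Since $g$ is symmetric, $e^{-f}g$ is then a Hessian. We call a $C^2$ function $\psi$ a *potential* if $\psi''(x)$ is a positive multiple of $g(x)$ at every $x$.

Consider first a pennies game with $n=2$, and ignore its constraints. Let $P(\cdot,y)$ be the inverse of $p(\cdot,y)$, and set

$$\Psi_y(u)=P(-\alpha J(u-a),y).$$

For $\alpha<m$ this is a contraction with ratio $\alpha/m$. The implicit step from $y$ is its fixed point, and the explicit step is $\Psi_y(\Psi_y(y))$. Fix one algorithm and denote its unconstrained step by $S_\alpha(y)$, with $S_0$ the identity. Then $S_\alpha$ is continuous and, uniformly on compact sets,

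$$S_\alpha(x)=x+\alpha\xi(x)+O(\alpha^2),\qquad\xi(x)=-g(x)^{-1}J(x-a).\tag{5.2}$$

The field $\xi$ has linear growth, so its flow $\Phi_t$ is complete.

By (4.2), the constrained version of $\Psi_y$ is also a contraction with ratio $\alpha/m$. Constrained steps are therefore unique, and their length is at most $\sqrt2\rho\alpha/m$. They agree with $S_\alpha$ whenever the unconstrained step and its prediction lie in $X$.

**Lemma 5** *Let $n=2$, let $U$ be a bounded open neighbourhood of $a$, and let $0\le\beta<m$. Suppose every forward orbit of $\xi$ starting on $\partial U$ meets*

$$O=\{x:S_\beta(x)\notin\operatorname{cl}U\}.$$

*Then, for some $\rho$ and all small $h>0$, the game has a trajectory bounded away from $a$ with step sizes in $\{h,\beta\}\setminus\{0\}$.*

**Proof.** The set $O$ is open. By compactness there are finitely many compact sets $C_j\not\ni a$, whose interiors cover $\partial U$, and times $t_j\ge0$ with $\Phi_{t_j}(C_j)\subset O$. The corresponding orbit arcs form a compact set missing $a$. Let $A$ be a compact neighbourhood of that set, still missing $a$.

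Choose $\rho$ so large that the interior of $X$ contains $\operatorname{cl}U$, $A$, and all unconstrained steps and predictions from $A$ with $\alpha\le\max\{\beta,m/2\}$.

By (5.2) and the usual error estimate for Euler's method, for small $h$ the $h$-steps from any point of $\bigcup C_j$ reach $O$ without leaving $A$. One $\beta$-step, omitted if $\beta=0$, then lands outside $\operatorname{cl}U$. Call this finite sequence an escape.

For small $h$, a constrained $h$-step from $X\setminus U$ into $U$ must land in $\bigcup C_j$. Start outside $U$, take $h$-steps, and perform an escape whenever the trajectory enters $U$. All iterates lie in the compact set $(X\setminus U)\cup A$, which misses $a$. ∎

For the chosen algorithm and some $\bar\alpha\in(0,m]$, consider the following hypothesis.

(H) *No pennies game has a trajectory bounded away from its equilibrium whose step sizes take at most two values, both in $(0,\bar\alpha)$.*

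**Lemma 6** *Let $n=2$ and assume* (H). *Then a potential exists, and every potential satisfies (1.3).*

**Proof.** *Step 1: all orbits are closed.* For $u=x-a$ we have $\langle\xi,Ju\rangle\le-\|u\|^2/M$ and $\|\xi\|\le\|u\|/m$. Nonconstant orbits therefore wind around $a$ with angular speed at least $1/M$. During one turn their distance to $a$ changes by a factor of at most $e^{2\pi M/m}$.

The return map $\sigma$ on a ray from $a$ is an increasing bijection of $(0,\infty)$. Replacing $J$ by $-J$ inverts it. So if $\sigma$ is not the identity, we may assume $\sigma(r)>r$ for some $r$. Let $U$ be the region enclosed by the orbit arc from $r$ to $\sigma(r)$ and the segment $[r,\sigma(r)]$. Every orbit from $\partial U$ reaches this segment. Two turns later it crosses the ray at distance at least $\sigma(\sigma(r))>\sigma(r)$, outside $\operatorname{cl}U$. Lemma 5 with $\beta=0$ contradicts (H). Thus all orbits are closed, for every centre $a$.

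*Step 2: a potential exists.* In the plane, (5.1) determines a unique $C^1$ form $\theta$, which does not involve $a$. Put $\omega=\sum_i(x_i-a_i)\gamma_i$. Symmetry of $g$ gives $d\omega=\theta\wedge\omega$, and also $\omega(\xi)=0$. By Cartan's formula, $L_\xi\omega=\theta(\xi)\omega$. At a point $x\ne a$ of period $\tau$, therefore,

$$(\Phi_\tau^*\omega)_x=\exp\Big(\oint\theta\Big)\,\omega_x,$$

where the integral runs around the orbit.

The period is a $C^1$ function of $x$, because the angular speed is nonzero. Differentiating $\Phi_{\tau(x)}(x)=x$ shows that $\Phi_\tau'(x)-I$ has range in $\mathbb R\xi(x)$. Hence $(\Phi_\tau^*\omega)_x=\omega_x\ne0$, and $\oint\theta=0$. Stokes' theorem, applied to orbits shrinking to $a$, gives $d\theta=0$ at $a$. Since $a$ is arbitrary, $\theta$ is closed and a potential exists.

*Step 3: moves of finite length.* Let $\psi$ be any potential. For any centre $a$, the function $V=D_\psi(a,\cdot)$ has gradient $\psi''(x)(x-a)$. It is thus constant on orbits and strictly increasing along rays from $a$. So for $y\ne a$ the set $U=\{V<V(y)\}$ is bounded, and its boundary is the orbit through $y$.

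Suppose that, for some $z\ne y$, the vector $p_0=p(z,y)$ is not a positive multiple of $q=\psi'(z)-\psi'(y)$. Both vectors have positive inner product with $z-y$, so they are independent. Choose a unit vector $v\perp p_0$ with $\langle q,v\rangle<0$. For large $R$, define the quarter turn, the centre and the step size by

$$Jv=p_0/\|p_0\|,\qquad a=z+Rv,\qquad\beta=\|p_0\|/R .$$

Then $-\beta J(z-a)=p_0$, so $z$ is the fixed point of $\Psi_y$ for the step size $\beta$. For either algorithm, $z_R=S_\beta(y)$ satisfies $\|z_R-z\|\le(\beta/m)^2\|y-z\|\to0$. By (4.3),

$$V(z_R)-V(y)=-D_\psi(z_R,y)-\langle\psi'(z_R)-\psi'(y),a-z_R\rangle=R\,|\langle q,v\rangle|+o(R).$$

For large $R$ we thus have $\beta<\bar\alpha$ and $y\in O$. Every orbit from $\partial U$ passes through $y$, so Lemma 5 contradicts (H). ∎

Return to general $n$. At a point $y$, let $C(u,v)$ be the vector defined by $\langle C(u,v),w\rangle=\nabla_x^3D(y,y)[u,v,w]$.

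**Lemma 7** *Suppose $p(y,x)\in\mathbb R\,p(x,y)$ for all $x,y$. Then some $C^1$ one-form $\theta$ satisfies, at every point,*

$$(\partial_ug)v=\theta(u)\,gv+C(u,v)\quad\text{for all }u,v.\tag{5.3}$$

*If $n\ge3$, a potential exists.*

**Proof.** Taylor expansion at $y$ gives

$$p(y+tu,y)=t\,gu+\tfrac12t^2C(u,u)+o(t^2),$$

$$p(y,y+tu)=-t\,gu-t^2(\partial_ug)u+\tfrac12t^2C(u,u)+o(t^2).$$

The sum of these vectors is a multiple of the first. Hence the quadratic map $Q(u)=g^{-1}[(\partial_ug)u-C(u,u)]$ satisfies $Q(u)\in\mathbb Ru$. The polynomial identities $u_iQ_j=u_jQ_i$ give $Q(u)=\theta(u)u$ with $\theta$ linear. Its coefficients are $C^1$ in $y$, since those of $Q$ are.

The trilinear form $\langle(\partial_ug)v-\theta(u)gv-C(u,v),w\rangle$ vanishes when $u=v$. It is therefore antisymmetric in $u,v$, and it is symmetric in $v,w$. Such a form is zero, which proves (5.3).

Since $C$ is symmetric, (5.3) implies (5.1). Differentiating (5.1) gives $d\theta\wedge\gamma_i=0$ for all $i$. The $\gamma_i$ form a basis at each point, so for $n\ge3$ this forces $d\theta=0$. ∎

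**Theorem 3** (Matching pennies decides convergence). *Let $D$ be an elliptic regularizer on $\mathbb R^n$, $n\ge2$, and put $K=M/m$.*

(i) *Suppose $D$ lacks Bregman shape. For either algorithm and every $\bar\alpha>0$, some pennies game has a trajectory bounded away from its equilibrium. The step sizes take at most two values, both below $\bar\alpha$, and every step is uniquely determined.*

(ii) *Suppose $D$ has Bregman shape. Then the implicit algorithm converges on every saddle-type problem. So does the explicit algorithm, provided (3.3) holds and $\alpha_k\Lambda\le m/(4K^2e^{K^2})$.*

**Proof.** (i) We may assume $\bar\alpha\le m$. It suffices to show that (H) implies (1.3) for some potential $\psi$. For $n=2$ this is Lemma 6.

Let $n\ge3$. The restriction of $D$ to any affine plane is elliptic and satisfies (H). Given $x\ne y$ and $v\perp p(x,y)$, take a plane through $x$ and $y$ parallel to $v$. Lemma 6 in that plane gives $v\perp p(y,x)$. So Lemma 7 applies and provides a potential $\psi$ on $E$. Its restriction to the same plane is a potential there, and Lemma 6 gives $v\perp\psi'(x)-\psi'(y)$. Thus $p(x,y)$ and $\psi'(x)-\psi'(y)$ are parallel. Both have positive inner product with $x-y$, so (1.3) holds.

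(ii) The implicit algorithm is covered by Theorem 1. It therefore satisfies (H), and by the proof of (i) we may take $\psi$ in (1.3) to be a potential. In particular, $\psi''$ has condition number at most $K$.

Fix $x$, and write $\lambda(w)=\lambda(w,x)$ and $q=\psi'(w)-\psi'(x)$ for $w\ne x$. Differentiating (1.3) gives

$$\nabla^2_{xx}D(w,x)=\lambda(w)\psi''(w)+q\,\lambda'(w)^\top .$$

On a unit vector orthogonal to $q$, the quadratic form of $\lambda\psi''$ thus takes a value in $[m,M]$. So the spectrum of $\lambda\psi''$ lies in $[m/K,MK]$, and $\|q\|\,\|\lambda'\|\le MK$. Since $\lambda\|q\|=\|p(w,x)\|\ge m\|w-x\|$, we obtain

$$\|(\log\lambda)'(w)\|\le K^2/\|w-x\|.\tag{5.4}$$

Now let $x=x^k$, $y=x^{k+}$, $z=x^{k+1}$, $r=\|y-x\|$ and $\eta=\alpha_k\Lambda/m$. Let $a$ be an equilibrium and $w\in\{y,a\}$, so that $F(y,w)\le F(y,y)$. Add (4.2) for the prediction, tested at $z$, to (4.2) for the update, tested at $w$. With (3.3) and the strong monotonicity of $p(\cdot,x)$, this yields

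$$\langle p(z,x),w-y\rangle\ge m\|z-y\|\,(\|z-y\|-\eta r).$$

The two choices of $w$ give

$$\|z-y\|\le\eta r,\qquad\langle p(z,x),a-y\rangle\ge-m\eta^2r^2/4.\tag{5.5}$$

If $r=0$, then $z=x$. Otherwise put $\Gamma=e^{K^2}$. By (5.4), $\lambda(w)/\lambda(y)\in[1/\Gamma,\Gamma]$ on the ball $\|w-y\|\le r/2$. On that ball, therefore,

$$\frac m{K\Gamma}I\preceq\lambda(y)\psi''\preceq MK\Gamma I .$$

The ball contains $[y,z]$ and the half of $[x,y]$ nearest $y$. Using (4.3) twice, then the integral form of Taylor's remainder and (5.5), we get

$$\begin{aligned}\lambda(y)[D_\psi(a,x)-D_\psi(a,z)]&=\lambda(y)\big[D_\psi(y,x)-D_\psi(y,z)+\langle\psi'(z)-\psi'(x),a-y\rangle\big]\\&\ge mr^2\Big[\frac1{8K\Gamma}-\frac{K^2\Gamma\eta^2}2-\frac{\Gamma\eta^2}4\Big]\ \ge\ \frac{mr^2}{16K\Gamma}.\end{aligned}$$

The factor $\lambda(y)$ is bounded uniformly in $k$, because $\lambda(y)\psi''(y)\preceq MKI$ and $X$ is compact. So $D_\psi(a,x^k)$ is nonincreasing, and both $x^{k+}-x^k$ and $x^{k+1}-x^k$ tend to zero. By (4.2), every cluster point is an equilibrium. Taking $a$ to be one of them gives $x^k\to a$. ∎

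Identity (5.3) settles two further natural proposals, whenever they are elliptic. For a variable metric $D=\frac12\langle g(y)(x-y),x-y\rangle$ we have $C=0$, so Bregman shape requires $g$ to be a scalar function times a constant matrix. For a reversed or symmetrized distance $D=(1-t)D_h(x,y)+tD_h(y,x)$, $0<t\le1$, we have $g=h''$ and $C=(1+t)h'''$. Then (5.3) makes $\theta(u)gv$ symmetric in $u,v$, so $\theta=0$ and $h$ is quadratic. Apart from these cases, both proposals fail on matching pennies.

For the implicit algorithm, the two step sizes in Theorem 3 cannot be reduced to one. The following argument is that of Laude & Patrinos (2024). Take an elliptic $D=\varphi(x-y)$, a pennies game and a constant step, and put $w_k=\varphi'(x^k-x^{k-1})$. Monotonicity gives $\langle w_k-w_{k+1},x^{k+1}-x^k\rangle\ge0$, whence

$$\varphi^*(w_k)\ge\varphi^*(w_{k+1})+\|w_k-w_{k+1}\|^2/(2M).$$

So the second differences of the bounded sequence $x^k$ tend to zero. Its first differences must then do so too, and $x^k\to a$. This applies to $\varphi(u)=\sum_i(u_i^2+1-\cos u_i)$, for which $D$ lacks Bregman shape.

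Finally, the converse theorems need feasible sets of unrestricted size. The regularizer $\frac12\|x-y\|^2+\frac14\|x-y\|_4^4$ lacks Bregman shape. Yet on a set of diameter $d$, the hypothesis of (4.4) gives

$$\tfrac12\|y-a\|^2-\tfrac12\|z-a\|^2\ge(\tfrac12-d^2)\|z-y\|^2 .$$

By Lemma 1, the implicit algorithm solves every saddle-type problem of diameter below $1/\sqrt2$. Convergence on all small problems therefore does not imply Bregman shape.
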